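# Gaussian Kernel Density Coresets with Error Relative to the Nearest Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\overline{\mathcal G}_P$ be the Gaussian kernel density estimate of a finite set $P\subset\mathbb R^d$. In fixed dimension, Tai's coresets have $O(1/\varepsilon)$ points, and their error decays away from the data, though more slowly than the estimate does. We ask how large $Q\subset P$ must be for the error to decay at the full rate:
$$|\overline{\mathcal G}_P(x)-\overline{\mathcal G}_Q(x)|\le\varepsilon\max_{p\in P}e^{-\|x-p\|^2}\qquad\text{for all }x\in\mathbb R^d.$$
We prove that the size is nearly linear in $1/\varepsilon$ if and only if $d\le3$. In the plane, $O(1/\varepsilon)$ points no longer suffice, and the underlying discrepancy is $\Theta(\log^{3/2}n)$. The optimal size is $\varepsilon^{-1-o(1)}$ for $d=3$ and $\varepsilon^{-4/3-o(1)}$ for $d=4$. No assumption is made on the diameter or the spread of $P$.

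## 1 Introduction

The Gaussian kernel density estimate (KDE) of a finite set $P\subset\mathbb R^d$ is $\overline{\mathcal G}_P(x)=\frac1{|P|}\sum_{p\in P}e^{-\|x-p\|^2}$. An $\varepsilon$-coreset is a subset whose KDE is within $\varepsilon$ of $\overline{\mathcal G}_P$ at every query $x$.

This guarantee says little away from the data. With $\delta_P(x)=\min_{p\in P}\|x-p\|$, we have $\overline{\mathcal G}_P(x)\le e^{-\delta_P(x)^2}$. The permitted error therefore exceeds the estimate once $\delta_P(x)^2>\log\frac1\varepsilon$. Yet outlier scores, likelihood ratios and softmax weights all depend on such small values.

Tai's construction [Tai20] gives more than his theorem states. He colors the points of a cube around the origin so that the signed kernel sum is $O(e^{-\|x\|^2/3})$, and he indicates that $1/3$ can be replaced by any constant below $1$. Summing over cubes then gives error $\varepsilon e^{-\kappa\delta_P(x)^2}$ with $O(1/\varepsilon)$ points, for each fixed $\kappa<1$. For $\kappa>1$ no compression is possible: if $P$ lies on a circle, a distant query detects any omitted point. We study the remaining value, $\kappa=1$.

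> *How many points of $P$ must a subset $Q$ contain, in the worst case, so that*
> $$|\overline{\mathcal G}_P(x)-\overline{\mathcal G}_Q(x)|\le\varepsilon\,e^{-\delta_P(x)^2}\quad\text{for all }x\in\mathbb R^d\,?$$

We call such a $Q$ a *sharp $\varepsilon$-coreset* and write $s_d(\varepsilon)$ for the answer. The dimension is fixed throughout.

### 1.1 Known results

For ordinary coresets, Phillips [Phi13] proved the lower bound $\Omega(1/\varepsilon)$. Phillips and Tai came within logarithmic factors of it, first by averaging over axis-parallel boxes [PT18] and then by using positive definiteness [PT20]. Tai [Tai20] removed the logarithm, and Bozzai and Rothvoss [BR23] treated further kernels by chaining. None of these results gives sharp coresets.

One older argument does apply. Joshi et al. [JKPV11] write the kernel as a mixture of indicators of balls, and the balls that meet $P$ have total weight $e^{-\delta_P(x)^2}$. An $\varepsilon$-approximation for balls is therefore a sharp coreset. This gives $s_d(\varepsilon)\le\varepsilon^{-2d/(d+1)-o(1)}$, the best earlier bound we know.

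### 1.2 Related works

Charikar, Kapralov and Waingarten [CKW24] use discrepancy to build relative-error data structures for kernels with polynomial decay. Attention coresets [LAK26, Coh26] control normalized exponential sums, with size exponential in a bound on the scores. Algorithms for attention at any temperature combine polynomial approximation with range searching [GHSXY25, HC26]. Our upper bound for $d\ge4$ applies the same combination to discrepancy.

Tusnády's problem asks for the discrepancy of axis-parallel boxes. In the plane it is $\Theta(\log^{3/2}n)$, by Nikolov [Nik17] and Wei [Wei26]. We use Nikolov's method and Wei's lower bound.

A recent paper on Euclidean minimum spanning trees [EMST26] shows that the number of closest red–blue pairs in $\mathbb R^3$ is nearly linear. Its use of "crossed chains" prompted our plan of first reducing to a special position. We use none of its results and claim nothing new about exact nearest pairs. Our task is to decompose the *almost* nearest pairs, of which there can be quadratically many.

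### 1.3 Our result

**Theorem 1.** *As $\varepsilon\to0$:*

1. *$\Omega(\frac1\varepsilon\log\frac1\varepsilon)\le s_2(\varepsilon)\le O(\frac1\varepsilon\log^{3/2}\frac1\varepsilon)$.*
2. *$s_3(\varepsilon)=\varepsilon^{-1-o(1)}$.*
3. *$\Omega(\varepsilon^{-4/3})\le s_4(\varepsilon)\le\varepsilon^{-4/3-o(1)}$.*
4. *More generally, let $h=\lceil d/2\rceil$, and let $k\ge2$ be an integer with $k(k+3)/2-1\le d$. Then $\Omega(\varepsilon^{-2k/(k+1)})\le s_d(\varepsilon)\le\varepsilon^{-2h/(h+1)-o(1)}$.*

| $d$ | Ordinary coresets | Sharp, from balls | Sharp, this paper |
|---|---|---|---|
| 2 | $1$ | $4/3$ | $1$ (tight) |
| 3 | $1$ | $3/2$ | $1$ (tight) |
| 4 | $1$ | $8/5$ | $4/3$ (tight) |
| $\ge5$ | $1$ | $2d/(d+1)$ | between $2k/(k+1)$ and $2h/(h+1)$ |

*Table 1: Exponents of $1/\varepsilon$ in the coreset size.*

For $d=1$, alternating colors in sorted order gives $s_1(\varepsilon)=\Theta(1/\varepsilon)$. The line is thus the only case in which sharpness is free.

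## 2 Preliminaries

For a set $P$ of $n$ points, put
$$M(x,p)=\|x-p\|^2-\delta_P(x)^2.$$
Viewed as a matrix with queries as rows and points as columns, $M$ is nonnegative and has rank at most $d+2$. Coresets are obtained from the following coloring problem.

> *What is the least $\Delta_d(n)$ such that every set of at most $n$ points has a coloring $\sigma:P\to\{\pm1\}$ with $|\sum_p\sigma(p)|\le\Delta_d(n)$ and $|\sum_p\sigma(p)e^{-M(x,p)}|\le\Delta_d(n)$ for all $x$?*

**Theorem 2.** *$\Delta_2(n)=\Theta(\log^{3/2}n)$ and $\Delta_3(n)=n^{o(1)}$. With $h$ and $k$ as in Theorem 1,*
$$\Omega(n^{1/2-1/(2k)})\le\Delta_d(n)\le n^{1/2-1/(2h)+o(1)}.$$

From now on, $N\ge2$ bounds the total number of rows and columns of the matrix at hand. An upper bound $N^{o(1)}$ means $O_\beta(N^\beta)$ for every $\beta>0$.

The norm $\gamma_2(A)$ is the minimum of $\max_x\|a_x\|\max_p\|b_p\|$ over factorizations $A(x,p)=\langle a_x,b_p\rangle$. It is at most the largest Euclidean norm of a row. It is also at most $\sqrt{\operatorname{rank}A}\,\max|A(x,p)|$ [LMSS07].

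We use three further known results. The first is Banaszczyk's signed series theorem, applied to an intersection of slabs as in [Nik17].

**Theorem 3 ([Ban12]).** *For every matrix $A$ with ordered columns there are signs $\sigma$ such that $|\sum_{p\le j}\sigma(p)A(x,p)|=O(\gamma_2(A)\sqrt{\log N})$ for all $x$ and $j$.*

**Theorem 4 ([HW87, Cla88]).** *Fix $D$ and let $b\ge2$. Every finite multiset in $\mathbb R^D$ has a subset of size $O(b\log b)$ that meets each open halfspace containing more than a $1/b$ fraction of it. Every polytope of dimension at most $D$ with at most $m$ facets can be triangulated into $O(m^{\lfloor D/2\rfloor})$ simplices.*

**Theorem 5.** *(a) [Wei26] There are $n$ points in the plane for which every coloring has imbalance $\Omega(\log^{3/2}n)$ on some quadrant.*

*(b) [Sch72] For any $m$ points in $[0,1]^2$, some rectangle $[0,a]\times[0,b]$ contains a fraction of them that differs from $ab$ by $\Omega(\log(2m)/m)$.*

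## 3 Proof overview

**Covering the small entries.** Only entries with $M\le\log n$ matter. On a submatrix where $M=O(\log n)$, the matrix $e^{-M}$ is close to one of polylogarithmic rank. It therefore suffices to cover the small entries by such submatrices, using each row and column few times. Random sampling does this with $n^{o(1)}$ uses when the rank is at most four, and with polynomially many uses otherwise.

**The plane.** Here $e^{-M}$ factors exactly. One factor is unimodal in the first coordinate of the point, and the other is unimodal in the second coordinate of the query. This reduces the problem to prefix sums.

**Three dimensions.** The rank is now five, so sampling is not enough. For each query, project its almost nearest points to a plane and take their convex hull. We first arrange that all data points meet these convex sets from the same side.

We then cut the points into $m$ vertical blocks and put the queries in a binary search tree. Each point has a preferred direction at each node. A query lying in the other direction can be close to it only in six blocks, which depend on the query and the node. So either a block is named many times along the query's path, or the point finds the query with few wrong turns. The first case happens for a number of blocks independent of $m$, and we recurse on those.

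**Lower bounds.** Distant queries imitate quadrants when $d=2$. When $d=4$ they imitate thin planar strips in arbitrary directions, and these have polynomial discrepancy.

## 4 Proofs

A *rectangle* is a set of rows times a set of columns. All families of rectangles are pairwise disjoint. A family has *load* $(k_1,k_2)$ if each row occurs in at most $k_1$ rectangles and each column in at most $k_2$. Load $k$ means load $(k,k)$. Loads multiply when each rectangle is refined by a further family.

An entry of a nonnegative matrix is *close* if it is at most $1$. The lemmas below are proved in Appendix A.

### 4.1 Useful lemmas

**Lemma 6.** *Suppose $\Delta_d(n)=O(n^a\log^bn)$ with $0\le a<1$ and $b\ge0$. For each $m\ge2$, every $P$ has a sharp $O(m^{a-1}\log^bm)$-coreset of size at most $m$.*

**Lemma 7.** *There is a set $X$ of $n^{O(1)}$ queries such that each $x\in\mathbb R^d$ has an $x'\in X$ with $|e^{-M(x,p)}-e^{-M(x',p)}|\le1/n$ for all $p\in P$.*

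We restrict the rows to $X$, so that $N=n^{O(1)}$. Part (a) of the next lemma is the usual range tree. We call one application of it a *comparison*.

**Lemma 8.** *(a) For real functions $\alpha$ on rows and $\alpha'$ on columns, there is a partition into rectangles of load $O(\log N)$, on each of which the sign of $\alpha(x)-\alpha'(p)$ is constant.*

*(b) Let $T=T_0+T_1+T_2$, where each $T_i$ has rank at most one. There is a partition into rectangles of load $\log^{O(1)}N$, on each of which one of $T\ge0$, $T\le0$ or $|T|\le|T_1|+|T_2|$ holds throughout.*

**Lemma 9.** *Suppose a family of load $(k_1,k_2)$ covers all but $w$ close entries in each row of $M/\log n$, and $M=O(\log n)$ on its rectangles. Then $P$ has a coloring for which all sums in the definition of $\Delta_d$ are at most $(1+\sqrt{k_1k_2}+\sqrt w)\log^{O(1)}n$.*

**Lemma 10.** *Let $A$ be a nonnegative matrix with $n$ columns and rank at most $r$, where $r\ge3$ is fixed. Let $h=\lfloor(r-1)/2\rfloor$ and $1\le s\le3n$. There is a family of load $(\log^{O(1)}N,\ s^{h-1}N^{o(1)})$, with $A\le r$ on its rectangles, that covers all but at most $2n/s$ close entries in each row.*

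### 4.2 The plane

**Lemma 11.** *$\Delta_2(n)=O(\log^{3/2}n)$.*

### 4.3 Base step in three dimensions

When $d=3$, the matrix $M/\log n$ has the form
$$A(x,p)=x_0+p_0-x_1p_1-x_2p_2-x_3p_3\ge0,$$
where rows and columns are now regarded as vectors in $\mathbb R^4$. After a generic rotation of $\mathbb R^3$, the values $p_1$ are distinct, and so are the values $x_3$. We discard rows and columns that have no close entry.

The function $A$ is affine in each argument, so it is nonnegative on $\operatorname{conv}X\times\operatorname{conv}P$. These two hulls stay fixed when we pass to rectangles. Expanding gives
$$A(x,p)+A(y,z)=A(x,z)+A(y,p)+\sum_{i=1}^3(y_i-x_i)(p_i-z_i).\tag{1}$$
Write $\bar z=(z_1,z_2)$, and define the convex polygon
$$\Omega_x=\{\bar z:\ z\in\operatorname{conv}P,\ A(x,z)\le1\}.$$

A rectangle is *flat* if some $y\in\operatorname{conv}X$ has $A(y,p)\le5$ for all its columns, or some $z\in\operatorname{conv}P$ has $A(x,z)\le5$ for all its rows. A rectangle with only one row or only one column is flat.

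A rectangle is *one-sided* if the following hold.

- **(i)** For each of its entries $(x,p)$, some $y\in\operatorname{conv}X$ has $y_3=x_3$ and $A(y,p)\le1$.
- **(ii)** For each of its rows $x$, the polygon $\Omega_x$ contains a nonvertical segment, the *base* of $x$, such that $\bar p$ lies on or vertically above the base for each of its columns $p$.

Both notions pass to subrectangles. The form of $A$ has two symmetries. We may negate all second coordinates, and we may exchange rows with columns while swapping coordinates $1$ and $3$. Both symmetries preserve flatness.

**Lemma 12.** *The close entries can be covered by a family of load $\log^{O(1)}N$ in which every rectangle is flat or, up to these symmetries, one-sided.*

### 4.4 Inductive step in three dimensions

The essential feature of the next lemma is that $K$ does not depend on $m$.

**Lemma 13.** *For every $\beta>0$ there is a $K$ with the following property. Cut the columns of a one-sided rectangle into at most $m$ blocks, consecutive in $p_1$. Then one can assign at most $K$ blocks to each row so that the close entries in unassigned blocks are covered by flat rectangles of load $O_{m,\beta}(N^\beta)$. These rectangles contain no entry whose block is assigned to its row.*

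**Lemma 14.** *All close entries of $A$ can be covered by a family of load $N^{o(1)}$ with $A\le24$ on its rectangles.*

### 4.5 Lower bounds

**Lemma 15.** *$\Delta_2(n)=\Omega(\log^{3/2}n)$ and $s_2(\varepsilon)=\Omega(\frac1\varepsilon\log\frac1\varepsilon)$.*

**Lemma 16.** *Let $k\ge2$ and $d\ge k(k+3)/2-1$. For every large integer $g$ there is a set $P\subset\mathbb R^d$ of $g^k$ points such that, for all $\omega\in\mathbb R^P$,*
$$\sup_x\Big|\sum_p\omega_pe^{-M(x,p)}\Big|=\Omega(g^{-1/2}\|\omega\|_2).$$

### 4.6 Full construction

*Proof of Theorems 1 and 2.* Lemma 11 gives the planar upper bound on the discrepancy, and Lemmas 9 and 14 give $\Delta_3(n)=n^{o(1)}$. In general, apply Lemma 10 to $M/\log n$ with $r=d+2$ and $s=n^{1/h}$. Then $s^{h-1}=n/s=n^{1-1/h}$, so Lemma 9 gives $\Delta_d(n)\le n^{1/2-1/(2h)+o(1)}$. Lemma 6 converts these bounds into the stated coreset sizes.

Lemma 15 gives the planar lower bounds, which persist in $\mathbb R^3$. Lemma 16 with $\omega=\sigma$ gives $\Delta_d(g^k)=\Omega(g^{(k-1)/2})$.

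Finally, suppose a sharp $\varepsilon$-coreset $Q$ omits at least half of the set in Lemma 16. The weights $\omega_p=1/|P|-\mathbf 1_Q(p)/|Q|$ satisfy $\|\omega\|_2^2\ge1/(2g^k)$, so $\varepsilon=\Omega(g^{-(k+1)/2})$. Taking $g$ to be a small constant times $\varepsilon^{-2/(k+1)}$ therefore forces $|Q|>g^k/2$. The case $d=4$ is $h=k=2$. ∎

## 5 Conclusion and discussion

The decay in Tai's construction can be raised to the full Gaussian rate at subpolynomial cost exactly when $d\le3$. Since Lemma 16 allows arbitrary weights, reweighting the coreset does not avoid the polynomial cost for $d\ge4$.

Three gaps remain. The planar discrepancy is determined up to a constant, but the planar coreset size only up to a factor $\sqrt{\log(1/\varepsilon)}$. We do not know whether $\Delta_3(n)$ is polylogarithmic. For $d\ge5$ the exponents do not match, and for large $d$ the truth lies between $2-O(1/\sqrt d)$ and $2-\Omega(1/d)$.

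## A Omitted proofs

### A.1 Proofs in Section 4.1

*Proof of Lemma 6.* This is the standard halving argument. Recolor $O(\Delta_d(n))$ points so that the positive class $P_+$ has size $\lceil n/2\rceil$. Since $e^{-M}\le1$, the signed sums remain $O(\Delta_d(n))$. Hence
$$|\overline{\mathcal G}_{P_+}(x)-\overline{\mathcal G}_P(x)|=O(\Delta_d(n)/n)\,e^{-\delta_P(x)^2}.$$
Repeat until at most $m$ points remain. Passing to a subset only increases $\delta_P$, so the errors add up to $O(m^{a-1}\log^bm)\,e^{-\delta_P(x)^2}$. ∎

*Proof of Lemma 7.* For fixed $p$, the value $M(x,p)$ is affine in $(x,\|x\|^2-\delta_P(x)^2)\in\mathbb R^{d+1}$. The $n^2$ hyperplanes $M(\cdot,p)=\log(n/i)$, with $1\le i\le n$, form an arrangement with $n^{O(1)}$ faces. Choose one query from each face that contains one. ∎

*Proof of Lemma 8.* (a) Build a balanced binary tree whose leaves are the distinct values of $\alpha$ and $\alpha'$, in order. Each internal node gives two rectangles, pairing the rows under one child with the columns under the other. Each leaf gives one rectangle of ties.

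(b) Write $T_i=a_i(x)b_i(p)$, and split rows and columns by the signs of the factors, including zero. For nonzero factors and a constant $c$, comparing $|T_i|$ with $c|T_j|$ amounts to comparing $|a_i/a_j|$ with $c|b_j/b_i|$. So a constant number of comparisons identifies a term attaining $T_*=\max_i|T_i|$ and places each other ratio $T_i/T_*$ in an interval of length $1/4$. The case $T_*=0$ is trivial.

On each resulting rectangle, $T/T_*$ lies in an interval of length $1/2$. Either $T$ keeps one sign, or $|T|\le T_*/2\le(|T|+|T_1|+|T_2|)/2$. ∎

*Proof of Lemma 9.* A Taylor polynomial $\pi$ of degree $O(\log n)$ approximates $e^{-t}$ within $1/n$ for $0\le t\le O(\log n)$. The matrix $\pi(M)$, taken entrywise, has rank $\log^{O(1)}n$. On each rectangle its entries are at most $2$ in absolute value, so its $\gamma_2$ norm there is $\log^{O(1)}n$.

Let $B$ equal $\pi(M)$ on the rectangles and $0$ elsewhere. Placing balanced factorizations of the rectangles in orthogonal subspaces gives $\gamma_2(B)\le\sqrt{k_1k_2}\log^{O(1)}n$. Each row of $e^{-M}-B$ has Euclidean norm at most $\sqrt w+1$. Append a row of ones to $e^{-M}$, and apply Theorem 3 and Lemma 7. ∎

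*Proof of Lemma 10.* We use Clarkson's hierarchy [Cla88]. Write $A(x,p)=\langle x,p\rangle$ with $x,p\in\mathbb R^r$. A node consists of a simplicial cone $\Gamma$, some rows lying in $\Gamma$, and a list $P_\Gamma$ of columns. The roots are the $2^r$ orthants, each with the full list, and each row is given to one root.

At a node, take the subset $S\subset P_\Gamma$ from Theorem 4. The cone
$$\{y\in\Gamma:\langle y,p\rangle\ge0\text{ for all }p\in S\}$$
contains the node's rows. It is a cone over a polytope of dimension at most $r-1$, so it splits into $O((b\log b)^h)$ simplicial cones $\Gamma'$. These are the children, and each row is given to one child containing it. Let $P_{\Gamma'}$ consist of the columns of $P_\Gamma$ that have negative inner product with some generator of $\Gamma'$. Then $|P_{\Gamma'}|\le|P_\Gamma|/B$, where $B=b/r$. Given $\beta>0$, choose $b$ so large that there are at most $B^{h+\beta}$ children.

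Consider the rectangle formed by the rows of $\Gamma'$ and the columns $P_\Gamma\setminus P_{\Gamma'}$. Expanding each row in the generators writes $A$ there as a sum of at most $r$ nonnegative rank-one matrices. Compare each summand with $1$, and keep the rectangles on which all summands are at most $1$. They cover the close entries and satisfy $A\le r$.

Stop at depth $J=\lceil\log_Bs\rceil$, where the lists have size at most $n/s$. Before the comparisons, each row occurs in at most $J$ rectangles, and the total number of column occurrences is
$$O\Big(\sum_{j<J}B^{(h+\beta)(j+1)}\,nB^{-j}\Big)=O_\beta(n\,s^{h-1+\beta}).$$
So at least half of the columns occur $O_\beta(s^{h-1+\beta})$ times. Keep the construction on those columns and repeat it on the others. There are $O(\log N)$ rounds, and together they leave at most $2n/s$ close entries per row uncovered. ∎

### A.2 Proofs in Section 4.2

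*Proof of Lemma 11.* We take a partial Legendre transform. The function $M(x,p)=\max_{p'}(\|x-p\|^2-\|x-p'\|^2)$ is convex in $x$. Hence
$$u_p(x_2)=\inf_tM((t,x_2),p)$$
is convex and nonnegative. The difference $M(x,p)-M((t,x_2),p)$ equals $2(t-x_1)p_1$ plus a term independent of $p$. Taking the supremum over $t$ gives
$$M(x,p)=u_p(x_2)+v_x(p_1),$$
with $v_x$ also convex and nonnegative.

Sort the rows by $x_2$ and the columns by $p_1$, and let $U(x,p)=e^{-u_p(x_2)}$. Each column of $U$ is unimodal with values in $[0,1]$, so it is an average of indicators of intervals. An interval is a disjoint union of $O(\log n)$ dyadic intervals, and each row lies in $O(\log n)$ dyadic intervals. Thus $\gamma_2(U)=O(\log n)$.

Append a row of ones and apply Theorem 3. All signed prefix sums of all rows are then $O(\log^{3/2}n)$. The weights $e^{-v_x(p_1)}$ are unimodal in the column order and lie in $[0,1]$, so their total variation is at most $2$. Summation by parts and Lemma 7 finish the proof. ∎

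### A.3 Proofs in Section 4.3

*Proof of Lemma 12.*

**Spanning segments.** Let $I_x$ be the smallest interval containing $p_1$ for all columns close to $x$. Let $J_p$ be the smallest interval containing $x_3$ for all rows close to $p$. Four comparisons cover the close entries by rectangles on which $p_1\in I_x$ and $x_3\in J_p$ throughout.

Fix such a rectangle with at least two rows and two columns. Let $[\xi^0,\xi^1]$ and $[t^0,t^1]$ be the ranges of $p_1$ and $x_3$ in it. By convexity, each row $x$ has points $z^0_x,z^1_x\in\operatorname{conv}P$ with first coordinates $\xi^0,\xi^1$ and $A(x,z^i_x)\le1$. Likewise each column $p$ has $y^0_p,y^1_p\in\operatorname{conv}X$ with third coordinates $t^0,t^1$ and $A(y^j_p,p)\le1$.

Write $p_1=\sum_i\lambda_i(p)\xi^i$ and $x_3=\sum_j\mu_j(x)t^j$ as convex combinations, and put
$$z=\sum_i\lambda_iz^i_x,\qquad y=\sum_j\mu_jy^j_p,\qquad q=p_2-z_2,\qquad q^*=y_2-x_2.$$
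Then $z_1=p_1$ and $y_3=x_3$, and both $A(x,z)$ and $A(y,p)$ are at most $1$. By (1),
$$A(x,p)+A(y,z)\le2+qq^*.\tag{2}$$

**A lower bound for $A(y,z)$.** Let $a^i(x)$ and $c^j(p)$ be the second coordinates of $z^i_x$ and $y^j_p$. Fix $i,j$ and drop these superscripts from $a$ and $c$. Since $\xi^i$ and $t^j$ are constants,
$$A(y^j_p,z^i_x)=F(x)+G(p)-a(x)c(p)\ge0$$
for some functions $F$ and $G$. The convex function $\varphi(a)=\max_p(a\,c(p)-G(p))$ therefore satisfies $\varphi(a(x))\le F(x)$. For any $a^\circ$ and any $c^\circ\in\partial\varphi(a^\circ)$, we have
$$F(x)\ge\varphi(a^\circ)+c^\circ(a(x)-a^\circ),\qquad G(p)\ge a^\circ c(p)-\varphi(a^\circ).$$
Consequently
$$A(y^j_p,z^i_x)\ge(a^\circ-a(x))(c(p)-c^\circ).\tag{3}$$

Each $c(p)$ lies between the extreme slopes of the piecewise linear function $\varphi$, so $c(p)\in\partial\varphi(b(p))$ for some $b(p)$. Compare $a(x)$ with $b(p)$. On a rectangle of strict inequalities, choose $a^\circ$ strictly between the two sets of values. On a rectangle of ties, choose the common value. Since $\partial\varphi$ is monotone, the right side of (3) is then nonnegative, so it equals its absolute value.

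Do this for all four pairs $(i,j)$. For each $i$ we obtain two constants $a^\circ$. Split the rows according to which is nearer to $a^i(x)$, and call the nearer one $a_i^\circ$. Define $c_j^\circ$ by splitting the columns in the same way. On each resulting rectangle,
$$A(y^j_p,z^i_x)\ge|a^i(x)-a_i^\circ|\,|c^j(p)-c_j^\circ|\qquad\text{for all }i,j.$$
Averaging gives $A(y,z)\ge VV^*$, where
$$V=\sum_i\lambda_i(p)|a^i(x)-a_i^\circ|,\qquad V^*=\sum_j\mu_j(x)|c^j(p)-c_j^\circ|.$$

**Fixing a sign.** The expression
$$q=\Big(p_2-\sum_i\lambda_i(p)a_i^\circ\Big)-\sum_i\lambda_i(p)(a^i(x)-a_i^\circ)$$
is a sum of three terms of rank at most one. By Lemma 8(b), we may refine so that on each rectangle either $q$ keeps one sign or $|q|\le V$. Refine again so that either $q^*$ keeps one sign or $|q^*|\le V^*$.

If $|q|\le V$ and $|q^*|\le V^*$, then (2) gives $A\le2$, and the rectangle is flat. Otherwise the symmetries reduce us to the case $q\ge0$. The rectangle is then one-sided, with bases $\bar z^0_x\bar z^1_x$. ∎

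### A.4 Proofs in Section 4.4

*Proof of Lemma 13.* Let $\phi_x$ be the concave function whose graph is the upper boundary of $\Omega_x$. For entries of the rectangle,
$$A(x,p)\le1\ \Longrightarrow\ \bar p\in\Omega_x\ \Longrightarrow\ A(x,p)\le2,
\qquad\quad \bar p\in\Omega_x\iff p_2\le\phi_x(p_1).\tag{4}$$
The second implication is (1), with $\bar z=\bar p$ and with $y$ from (i). The equivalence follows from (ii).

**Step 1: a bounded number of classes.** The *type* of a row $x$ relative to a column set $Q$ is the set of blocks containing some $p\in Q$ with $\bar p\in\Omega_x$. Group the rows by their type relative to all columns. A group of empty type has no close entries and is discarded.

Consider a group $Y$ with column set $Q$ and common type $S\ne\emptyset$. Choose a reference row $x^\circ\in Y$. In each block $j\in S$, choose a witness $w^j\in Q$ with $\bar w^j\in\Omega_{x^\circ}$. Then do the following.

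- For each $j$ in turn, remove from $Y$ the rows with $\bar w^j\in\Omega_x$, and output their product with $Q$.
- Remove from $Q$ the columns with $\bar p\in\Omega_{x^\circ}$, and output their product with the remaining rows.

All these rectangles are flat by (4). The remaining rows whose type is still $S$ form a *final class*. The others have strictly smaller types. Regroup them by type and repeat with the reduced column set. This process creates $O_m(1)$ rectangles and final classes, and each row is in at most one final class.

Fix a final class $Y$, with its reduced column set $Q$, reference row and witnesses. Number the blocks of its type $1,2,\dots$ from left to right. The other blocks contain no close entries of $Y\times Q$. If there are at most six blocks, assign all of them to each row of $Y$. Suppose there are more.

**Step 2: test points.** Let $Z_j$ be the intersection of $\bigcap_{x\in Y}\Omega_x$ with the vertical line through $\bar w^j$. The endpoints of the nonempty segments $Z_j$ are the *test points*. There are at most $2m$ of them.

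*Claim. Let $x\in Y$, and let $p,p'\in Q$ lie in blocks numbered at most $j-3$ and at least $j+3$, respectively. If $\bar p,\bar p'\in\Omega_x$, then the segment $\bar p\bar p'$ meets $Z_j$.*

Let $\phi[e,e']$ denote the height, at the abscissa $w^j_1$, of the chord of $\phi$ between the abscissae of $e$ and $e'$. For concave $\phi$, this height does not decrease as the endpoints move inward. Take any $x'\in Y$, and columns $e,e'\in Q$ in blocks $j-1$ and $j+1$ with $\bar e,\bar e'\in\Omega_{x'}$. By (4) and the removals in Step 1, we have $\phi_x<\phi_{x^\circ}$ at the witnesses, and $\phi_{x^\circ}<\phi_{x'}$ at $e$ and $e'$. So the height of $\bar p\bar p'$ at $w^j_1$ is at most
$$\phi_x[p,p']\le\phi_x[w^{j-2},w^{j+2}]\le\phi_{x^\circ}[w^{j-2},w^{j+2}]\le\phi_{x^\circ}[e,e']\le\phi_{x'}[e,e']\le\phi_{x'}(w^j_1).$$
The segment also lies on or above the base of $x'$. Its point at abscissa $w^j_1$ therefore belongs to $\Omega_{x'}$, which proves the claim.

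In particular, test points exist. The claim also has the following consequence.

> (★) Let $x\in Y$, and let $\Lambda$ be an affine function on $\mathbb R^2$ that is positive at all test points. Then the columns $p\in Q$ with $\bar p\in\Omega_x$ and $\Lambda(\bar p)\le0$ lie in at most six blocks.

Indeed, two such columns in blocks at least six apart would give a point of some $Z_j$ at which $\Lambda\le0$.

**Step 3: a search tree.** For each test point $\zeta$ and each $x\in Y$, fix a lift $\zeta^x\in\operatorname{conv}P$ that projects to $\zeta$ and has $A(x,\zeta^x)\le1$.

Build a binary tree with $Y$ at the root. At a node, let $o$ be a row with median third coordinate. A row $x$ *stops* at the node if $A(x,\zeta^o)\le5$ for some test point $\zeta$. In particular, $o$ stops. The other rows go left if $x_3<o_3$ and right if $x_3>o_3$. The depth is at most $\ell=\lceil\log_2N\rceil$.

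We give each column a preferred child at each internal node. If there is only one child, every column prefers it. Otherwise put $r_x=|x_3-o_3|$, let $x^*$ be the row of the left child with the least $r_x$, and define
$$D_x(z)=\frac{A(x,z)-A(o,z)-1}{r_x},\qquad R(z)=\frac{A(x^*,z)-A(o,z)-3}{r_{x^*}}.$$
Column $p$ prefers the right child if $R(p)\ge0$, and the left child otherwise.

Set $\Lambda_x=D_x-R$ for left rows and $\Lambda_x=D_x+R$ for right rows. None of these functions involves $z_0$. The coefficient of $z_3$ is $+1$ in $R$ and in $D_x$ for left rows, and it is $-1$ in $D_x$ for right rows. So $\Lambda_x$ is an affine function of $\bar z$ alone, and we may evaluate it at any lift. It is positive at every test point $\zeta$:

- For a right row, use $\zeta^o$. Neither $x$ nor $x^*$ stopped, so $D_x(\zeta^o)>0$ and $R(\zeta^o)>0$.
- For a left row, use $z=\zeta^{x^*}$ and put $\nu=A(o,z)\ge0$. Since $r_x\ge r_{x^*}$, we have $D_x(z)\ge-(\nu+1)/r_{x^*}$, whereas $R(z)\le-(\nu+2)/r_{x^*}$.

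At this node, *mark* for $x$ the at most six blocks that (★) associates with $\Lambda_x$.

Now let $(x,p)$ be close, so that $D_x(p)\le0$ and $\bar p\in\Omega_x$. If $x$ goes to the child that $p$ does not prefer, then $\Lambda_x(\bar p)\le0$. Hence the block of $p$ is marked for $x$ at this node.

**Step 4: the assignment.** Choose $\theta\in(0,1/2)$ with binary entropy $H(\theta)<\beta$, and let $K=6/\theta$. Assign to $x$ the blocks that are marked for it at more than $\theta\ell$ nodes. There are at most $K$ such blocks.

For a node $v$, let $Q_v$ be the set of columns whose preferences disagree at most $\theta\ell$ times with the path from the root to $v$. Output the product of $Q_v$ with the rows that stop at $v$. It splits into at most $2m$ flat rectangles, one for each test point. By Step 3, these rectangles cover every close entry whose block is not assigned to its row.

Given a column's preferences, a node is determined by its depth and the positions of the disagreements. Each column therefore lies in at most
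$$(\ell+1)\sum_{i\le\theta\ell}\binom{\ell}{i}\le(\ell+1)2^{H(\theta)\ell}=O_\beta(N^\beta)$$
of the sets $Q_v$.

Finally, cut every output rectangle along the blocks, and delete from each piece the rows to which its block is assigned. The pieces remain flat, and the load is $O_{m,\beta}(N^\beta)$. ∎

*Proof of Lemma 14.* Fix $\beta>0$, take $K$ from Lemma 13, and choose an integer $m\ge K^{1/\beta}$. Apply Lemma 12. In each one-sided rectangle, cut the columns into at most $m$ nearly equal blocks and apply Lemma 13. Recurse on each block together with the rows assigned to it.

After $\lceil\log_mN\rceil$ rounds, the remaining rectangles have one column and are flat. In each round a column lies in one subproblem, and a row lies in at most $K^{\lceil\log_mN\rceil}\le KN^\beta$ subproblems. Since $\beta$ is arbitrary, the close entries are covered by flat rectangles of load $N^{o(1)}$.

Consider a flat rectangle. By symmetry, assume that $A(y,p)\le5$ for all its columns. The matrix
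$$A'(x,p)=A(x,p)-A(y,p)+5$$
does not involve $p_0$, so it has rank at most four. It also satisfies $A\le A'\le A+5$. Apply Lemma 10 to $A'/6$ with $r=4$, so that $h=1$, and with $s$ equal to three times the number of columns. This covers every entry with $A\le1$ by rectangles of load $N^{o(1)}$ on which $A\le A'\le24$. ∎

### A.5 Proofs in Section 4.5

Both proofs use the following observation. If $\|x-p\|^2\ge\rho$ for all $p\in P$, then
$$\Big|\sum_p\omega_pe^{-(\|x-p\|^2-\rho)}\Big|\le\Big|\sum_p\omega_pe^{-M(x,p)}\Big|.\tag{5}$$

*Proof of Lemma 15.* Map $(i,j)\in\{1,\dots,g\}^2$ to $p=(L^{-i},L^{-j})$. For half-integers $a,b$, the query $x=-\frac12(L^a,L^b)$ satisfies
$$\|x-p\|^2-\|x\|^2=\|p\|^2+L^{a-i}+L^{b-j}\ge0.$$
As $L\to\infty$, the exponential of minus this quantity tends to the indicator of the quadrant $\{i>a,\ j>b\}$. By (5), the discrepancy of any $n$ grid points with respect to these quadrants is at most $\Delta_2(n)$. Every planar set can be replaced by its coordinate ranks, so Theorem 5(a) gives the first bound.

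For the second, take the whole grid with $g=\lceil1/\varepsilon\rceil$ and $L$ large. A sharp $\varepsilon$-coreset of size $m$ approximates the fraction of grid points in each quadrant within $O(\varepsilon)$. After rescaling to the unit square, it approximates areas within $O(\varepsilon)$. Theorem 5(b) gives $\log(2m)/m=O(\varepsilon)$. ∎

*Proof of Lemma 16.* We adapt the quadratic lifting used for emptiness queries [Eri00], and then apply the Fourier method of [BC87].

For $y=(y_1,y')\in\{1,\dots,g\}^k$, let $p(y)$ have first coordinate $y_1$. Its other coordinates are $\eta$ times each monomial of degree one or two other than $y_1$ and $y_1^2$. This uses $k(k+3)/2-1$ coordinates. Choose $\eta>0$ so small that $e(y)=\|p(y)\|^2-y_1^2$ lies in $[0,1]$.

For $a\in[0,1]^{k-1}$ and $c\in\mathbb R$, the polynomial $(y_1+\langle a,y'\rangle-c)^2-y_1^2$ is an affine function of $p(y)$. So there are $x$ and $\rho$ with
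$$\|x-p(y)\|^2-\rho=(y_1+\langle a,y'\rangle-c)^2+e(y)\ge0\qquad\text{for all }y.$$
Put $\omega'_y=\omega_{p(y)}\exp(-e(y))$, and let $W$ be the supremum in the lemma. By (5), the function
$$F(a,c)=\sum_y\omega'_y\exp\big(-(y_1+\langle a,y'\rangle-c)^2\big)$$
satisfies $|F|\le W$.

Let $\widehat\omega(\xi)=\sum_y\omega'_ye^{-i\langle\xi,y\rangle}$. Plancherel's identity in the variable $c$ gives
$$\iint F^2\,dc\,da=\frac12\iint e^{-\tau^2/2}\,|\widehat\omega(\tau,\tau a)|^2\,d\tau\,da.$$
For $\tau\in[2\pi,4\pi]$, the points $(\tau,\tau a)$ cover $[2\pi,4\pi]\times[0,2\pi]^{k-1}$ with bounded Jacobian. This box is a full period of $\widehat\omega$. By Parseval's identity, the integral is $\Omega(\|\omega'\|_2^2)=\Omega(\|\omega\|_2^2)$.

On the other hand, $y_1+\langle a,y'\rangle\in[0,kg]$. The range $-g\le c\le(k+1)g$ contributes $O(gW^2)$ to the integral. The rest contributes $O(e^{-g^2}\|\omega\|_1^2)=O(g^ke^{-g^2}\|\omega\|_2^2)$, which is negligible for large $g$. Hence $W=\Omega(g^{-1/2}\|\omega\|_2)$. ∎
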